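# What Is a Vague Comparison Worth? Optimal Annotation Costs for Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In imitation learning from vague feedback, a fraction $\alpha$ of the demonstrations come from an expert. An annotator prefers an expert demonstration to a non-expert one, and orders two demonstrations of the same kind at random. Existing methods show each demonstration to the annotator once. We ask how many vague comparisons replace one explicit label when a demonstration may be shown again.

A clean expert demonstration costs $\frac1\alpha+\frac12\log_2\frac1\alpha+O(1)$ comparisons, against $\frac1\alpha$ labels. Labeling the whole pool costs $1+h(\alpha)+O(\alpha(1-\alpha))$ comparisons per demonstration, where $h$ is the binary entropy. Both costs are optimal among procedures driven by the annotator's answers, and both are attained without knowing $\alpha$. If each demonstration may be shown at most $L$ times, the minimax budget for imitating a member of a class $\Pi$ to total variation $\varepsilon$ is of order $\log|\Pi|/(\varepsilon^2\alpha\min\{1,2^L\alpha\})$. Thus each additional showing halves the order of the budget until it reaches that of explicit labels.

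## 1 Introduction

Demonstrations collected for imitation learning (IL) often mix expert and non-expert behavior. An annotator who labels each one removes this difficulty, but such annotators are hard to find. Cai, Zhang, Chiang and Sugiyama [1] therefore introduced *Vaguely Pairwise Imitation Learning* (VPIL). Their annotator sees two trajectories and sends the better one to a set $\Gamma^+$ and the other to $\Gamma^-$. When both are expert or both are non-expert, the assignment is random. Their algorithm, COMPILER, recovers the expert distribution as a signed combination of the two sets. It needs the expert ratio $\alpha$, which is either given or estimated under an irreducibility assumption.

That work fixes the collection process and designs the learner. It does not say how much of the difficulty comes from the annotator and how much from consulting the annotator only once per trajectory. When $\alpha$ is small, almost every answer is a coin flip, and nobody is told which ones. One might expect a vague comparison to be worth a small fraction of a label.

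We show that, as $\alpha\to0$, it is worth exactly one label, and we determine the leading correction. The coin flips turn out to be useful: a trajectory that loses to a non-expert is a non-expert, so one verdict can settle a long chain of ties.

| Task | Explicit labels | Vague comparisons |
|---|---|---|
| Obtain one expert trajectory | $\frac1\alpha$ | $\frac1\alpha+\frac12\log_2\frac1\alpha+O(1)$ |
| Label one trajectory | $1$ | $1+h(\alpha)+O(\alpha(1-\alpha))$ |
| Imitate to error $\varepsilon$, at most $L$ showings | $\Theta\big(\frac{\log\lvert\Pi\rvert}{\varepsilon^2\alpha}\big)$ | $\Theta\big(\frac{\log\lvert\Pi\rvert}{\varepsilon^2\alpha\min\{1,2^L\alpha\}}\big)$ |

Section 3 sets up the sequential problem. Section 4 gives the first two rows, which are amortized costs. Section 5 gives the third. The protocol of [1] has $L=1$, so in the worst case every learner using it needs a budget larger than ours by a factor of order $1/\alpha$.

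## 2 Related Work

IL from imperfect demonstrations has used confidence scores [2], rankings [3] and, recently, scores learned without annotation [4]. VPIL [1] and the related pairwise confidence classification [5] treat the compared pairs as an i.i.d. sample.

Adaptive comparisons appear in other models. The procedure of [6] labels $n$ points with $O(n\log n)$ comparisons and a few explicit labels. It tolerates wrong answers, which we do not consider. In [7], close items are ordered adversarially and the goal is approximate sorting or selection.

The closest mathematical work concerns the search for a rare heavy coin [8, 9]. Comparison with a known non-expert turns each trajectory into a coin with bias $1$ or $1/2$, so the order $1/\alpha$ in our first row is to be expected from that work. This reduction spends about $2/\alpha$ comparisons per expert and is not optimal. Lower bounds of order $\alpha^{-2}$, decaying exponentially in the number of flips per coin, appear in [9] for fixed-sample strategies. Coins are independent, however, while comparisons couple the items and let identified experts identify others. Our lower bounds handle this coupling under arbitrary adaptivity.

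We borrow several devices: the winner-stays rule from dueling bandits [10], entropy accounting for recursive pairing [11], the counting bound of group testing [12], and minimum distance estimation [13]. The signed combination in Section 5 is the risk rewriting of [1], applied to tournament winners.

## 3 Preliminaries and Problem Setting

### 3.1 Preliminaries

**Policies.** In a finite-horizon Markov decision process (MDP), a policy $\pi$ induces a trajectory distribution $P_\pi$. Write $P_{\mathsf E}$ for the expert's distribution and $P_{\mathsf{NE}}$ for that of an arbitrary mixture of non-expert policies. We measure error by the total variation $\mathrm{TV}(P_{\hat\pi},P_{\mathsf E})$. This bounds the distance between normalized occupancy measures and the loss in any return with values in $[0,1]$.

**Notation.** Logarithms are binary. The binary entropy is $h$, and $\mathrm{kl}(\rho\|\alpha)$ is the divergence between two Bernoulli distributions.

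### 3.2 Sequential Vaguely Pairwise Imitation Learning

**Pool and annotator.** The pool is an i.i.d. sequence of items $x=1,2,\dots$. Item $x$ has a hidden label $z_x\sim\mathrm{Ber}(\alpha)$, where $0<\alpha<1$. Its trajectory is drawn from $P_{\mathsf E}$ if $z_x=1$ and from $P_{\mathsf{NE}}$ otherwise. As in [1], a comparison of two distinct items satisfies
$$\Pr[x\text{ beats }y]=\tfrac12(1+z_x-z_y).\tag{1}$$
Each comparison uses fresh randomness. It is a *tie* if $z_x=z_y$ and *decisive* otherwise. Only the winner is reported.

**Procedures.** A procedure chooses pairs adaptively and makes $T$ comparisons. It is *blind* if its choices and output depend only on the answers and a random seed. Lower bounds for blind procedures apply to any procedure whose guarantee holds for all $(P_{\mathsf E},P_{\mathsf{NE}})$, because the trajectories are just a seed when the two distributions coincide. All our lower bounds allow knowledge of $\alpha$.

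## 4 Annotation Frameworks for Sequential VPIL

Both algorithms in this section start by finding one expert and one non-expert among spare items. Let $n$ be the number of items to be processed.

**Anchors.** For $i=1,2,\dots$, take two fresh items. Compare them until each has won once or one has won $\lceil\log(2ni(i+1))\rceil$ times. In the second case stop, and call the winner $e$ and the loser $f$. The anchors are *correct* if $z_e=1$ and $z_f=0$.

**Testing an item.** `Test`$(x)$ alternates two steps until it returns:

1. Compare $x$ with $e$, and return 1 if $x$ wins.
2. Compare $x$ with $f$, and return 0 if $x$ loses.

With correct anchors this never errs. It costs three or four comparisons on average, so we use it sparingly.

### 4.1 Extracting Expert Demonstrations

Suppose that a blind procedure returns a set $U$ of items. Its *yield* is $m=\mathbb E|U|\in(0,\infty)$ and its *purity* is $\rho=\mathbb E\sum_{x\in U}z_x/m$. Let $c_{\rm ext}(\alpha)$ be the infimum of $\liminf\mathbb E[T]/m$ over sequences of blind procedures whose purity tends to 1.

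**Algorithm 1** `ExpertExtraction`

1. Find anchors. Test fresh items until two tests have returned 1. If this takes $G$ items, set $\ell=\lceil\log G\rceil+2$.
2. Start with an empty stack and $U=\emptyset$. For each of $n$ fresh items $y$:
   - If the stack is empty, push $y$. Otherwise compare $y$ with the top item, push $y$ if it wins, and discard $y$ if it loses.
   - If the top item now has $\ell$ wins, test it. On answer 1, move it to $U$. On answer 0, discard the whole stack.
3. Test the remaining items from the top, moving them to $U$, until a test returns 0 or the stack is empty. Return $U$.

**Theorem 1.** *Every blind procedure with yield $m$ and purity $\rho$ satisfies*
$$\frac{\mathbb E[T]}m\ \ge\ \frac\rho\alpha-1+\frac12\,\mathrm{kl}(\rho\|\alpha).\tag{2}$$
*For every $\alpha\in(0,1)$,*
$$\frac1\alpha+\frac12\log\frac1\alpha-1\ \le\ c_{\rm ext}(\alpha)\ \le\ \frac1\alpha+\frac12\log\frac1\alpha+9 .$$
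*Algorithm 1 meets the upper bound as $n\to\infty$, and returns only experts with probability at least $1-1/n$.*

All proofs are in Appendix A. The bound (2) is also sharp at every purity $\rho\ge\alpha$. Its right side is at least $\rho(\frac1\alpha+\frac12\log\frac1\alpha)-\frac32$, and padding the output of Algorithm 1 with uncompared items matches this up to an absolute additive constant.

**Consequence for IL.** Algorithm 1 is blind. Hence, given correct anchors and $U$, the returned trajectories are i.i.d. from $P_{\mathsf E}$, and any IL guarantee for clean data applies unchanged. For example, if the expert lies in $\Pi$, log-loss behavior cloning has squared Hellinger error $O(\log(|\Pi|/\delta)/|U|)$ with probability $1-\delta$ [14]. This route needs no value of $\alpha$, no irreducibility and no access to the environment.

### 4.2 Labeling the Whole Pool

Now the procedure must guess $z_1,\dots,z_n$. Let $c_{\rm lab}(\alpha)$ be the infimum of $\liminf\mathbb E[T]/n$ over sequences of blind procedures whose expected fraction of errors tends to 0.

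Our algorithm applies the collection step of [1] recursively. It finds anchors, sets $s=\lceil\sqrt n\rceil$, and calls the following routine on the $n$ items with $d=\lfloor\frac14\log n\rfloor$.

**Algorithm 2** `RecursiveSplit`(list, $d$)

1. If $d=0$ or the list has at most $s+1$ items, test every item and return.
2. Test the first $s$ items, and one more if needed to leave an even number.
3. Pair the remaining items and compare each pair once, obtaining winners $\Gamma^+$ and losers $\Gamma^-$.
4. If at most $s/2$ of the first $s$ tests returned 1, label $\Gamma^+$ recursively. Give label 0 to each loser whose winner has label 0, and label the other losers recursively.
5. Otherwise label $\Gamma^-$ recursively. Give label 1 to each winner whose loser has label 1, and label the other winners recursively.

All recursive calls use depth $d-1$.

**Theorem 2.** *For every $\alpha\in(0,1)$,*
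$$1+h(\alpha)\ \le\ c_{\rm lab}(\alpha)\ \le\ 1+h(\alpha)+\tfrac{12}7\,\alpha(1-\alpha).$$
*Algorithm 2 meets the upper bound as $n\to\infty$, and labels all $n$ items correctly with probability at least $1-1/n$.*

The two terms of the lower bound count different comparisons. Almost every item needs a tie of its own, and every bit of label entropy needs a decisive comparison. At the ratios used in the experiments of [1], the bounds are as follows.

| $\alpha$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|---|
| Lower bound | 1.46 | 1.72 | 1.88 | 1.97 | 2.00 |
| Upper bound | 1.63 | 2.00 | 2.25 | 2.39 | 2.43 |

**Random versus consistent ties.** Suppose that $\alpha$ is known and ties follow a fixed hidden order. Then selection [15] labels all but $o(n)$ items with $(1+\min\{\alpha,1-\alpha\})n+o(n)$ comparisons. Since $h(\alpha)\ge2\min\{\alpha,1-\alpha\}$, an annotator with a fair coin is strictly more expensive than a consistently biased one.

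## 5 Knockout Imitation with Risk rEwriting (KIRE)

A learner may be able to imitate without cleaning its data, and it may benefit from inspecting trajectories. We now allow both, and limit how often an item is shown.

The learner knows $\alpha$, the MDP, and a class $\Pi$ of possibly stochastic policies that contains the expert. It sees every trajectory in the pool for free. It makes at most $T$ adaptive comparisons, where $T$ is now a fixed budget, and each item takes part in at most $L$ of them. Define
$$\mathfrak R=\sup_{\text{MDP},\ |\Pi|\le2^k}\ \inf_{\text{learner}}\ \sup_{\pi_{\mathsf E}\in\Pi,\ P_{\mathsf{NE}}}\mathbb E\,\mathrm{TV}(P_{\hat\pi},P_{\mathsf E}).$$

**Algorithm 3** `KIRE`

1. Set $g=2^{\min\{L,\lfloor\log(1/\alpha)\rfloor\}}$, $r=\lfloor T/g\rfloor$ and $\theta=1-(1-\alpha)^{g-1}$. If $r=0$, return any policy.
2. Run $r$ balanced knockout tournaments, each on $g$ fresh items. Let $\widehat W$ be the empirical distribution of the champions, and $\widehat M$ that of $r$ further items.
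3. Form $\widehat P=(\widehat W-(1-\theta)\widehat M)/\theta$.
4. Return a $\pi\in\Pi$ minimizing $\max_{A\in\mathcal Y}|P_\pi(A)-\widehat P(A)|$, where $\mathcal Y$ consists of the sets $\{dP_{\pi'}>dP_{\pi''}\}$ with $\pi',\pi''\in\Pi$.

**Theorem 3.** *For all $\alpha\in(0,1/2]$ and integers $k,T,L\ge1$,*
$$\mathfrak R\ \asymp\ \min\left\{1,\ \sqrt{\frac{k}{T\,\alpha\,\min\{1,\,2^L\alpha\}}}\right\},$$
*with absolute constants. KIRE attains this rate.*

At $L=1$ the budget must scale as $\alpha^{-2}$, even if the pairs are chosen after inspecting the entire pool. The explicit-label scaling $\alpha^{-1}$ is reached exactly when $L\ge\log(1/\alpha)-O(1)$. Between these ends, no adaptive scheme improves on the knockout by more than a constant factor in the worst case.

## 6 Conclusion

When experts are rare, the extra annotation cost of VPIL comes almost entirely from showing each trajectory once. With repeated showings, a vague comparison is worth one explicit label to first order.

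We have not determined the additive constant in Theorem 1 or the exact value of $c_{\rm lab}(\alpha)$. The last step of KIRE is an exhaustive search over $\Pi$. Like the model of [1], our analysis assumes that decisive comparisons are never wrong.

## A Proofs of the Theorems

### A.1 Three Lemmas

Consider a blind procedure with $\mathbb E[T]<\infty$. Let $\xi$ be its seed, $\omega$ its sequence of answers, and $X$ the number of decisive comparisons. Write $\nu=\alpha/(1-\alpha)$ for the prior odds.

**Lemma 1.** *If each $Y_x$ is a function of $(\xi,\omega)$, then $\mathbb E[X]\ge\sum_xI(z_x;Y_x)$.*

*Proof.* Given $\xi$, the possible values of $\omega$ form a prefix-free set of binary strings, so $H(\omega\mid\xi)\le\mathbb E[T]$. Given $z$ and $\xi$, the realized $\omega$ has probability $2^{-(T-X)}$, so $H(\omega\mid z,\xi)=\mathbb E[T-X]$. Hence $I(z;\xi,\omega)\le\mathbb E[X]$. The labels are independent, so $\sum_xI(z_x;Y_x)\le I(z;\xi,\omega)$. ∎

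Call $x$ *free* if, at termination, every item that beat $x$ is an expert and every item that $x$ beat is a non-expert. Let $\sigma_x$ be its number of wins minus its number of losses. Write $z_{-x}$ for all labels other than $z_x$.

**Lemma 2.** *(i) The number $T-X$ of ties is at least the number of items that are not free.*

*(ii) Whether $x$ is free is determined by $(\xi,\omega,z_{-x})$. If it is free, the odds of $z_x=1$ given these variables are $\nu2^{\sigma_x}$.*

*Proof.* (i) An expert loses only to experts, so an expert that is not free has won a tie between experts. Likewise, a non-expert that is not free has lost a tie between non-experts. Assign such a tie to each item that is not free. No tie is assigned twice.

(ii) The definition of freeness does not involve $z_x$. The probability of $\omega$ given $(\xi,z)$ is a product of factors (1). If $x$ is free, each of its wins contributes $(1+z_x)/2$ and each loss contributes $(2-z_x)/2$. The likelihood ratio of $z_x=1$ to $z_x=0$ is therefore $2^{\sigma_x}$. ∎

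**Lemma 3.** *Finding anchors takes $O_\alpha(\log n)$ comparisons in expectation, and they are correct with probability at least $1-1/n$. With correct anchors, `Test` returns $z_x$, at expected cost 3 for an expert and 4 for a non-expert. With incorrect anchors, its expected cost is at most 4, and it returns 1 on an expert with probability at least $1/2$.*

*Proof.* A pair with different labels is always accepted, in the correct order. The first such pair has a geometric index with mean $1/(2\alpha(1-\alpha))$. If pair $i$ has equal labels, it costs at most 3 comparisons in expectation and is accepted with probability at most $1/(ni(i+1))$. Summing over $i$ proves the first assertion.

With correct anchors, only an expert can beat $e$ and only a non-expert can lose to $f$. Each round of two steps ends the test with probability $1/2$, at the first step for an expert and at the second for a non-expert. This gives the costs 3 and 4.

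Incorrect anchors have equal labels. By (1), each round still ends the test with probability at least $1/2$, and an expert beats $e$ with probability at least $1/2$. ∎

Both Algorithms 1 and 2 test each item at most once. Even with incorrect anchors, their expected cost after finding anchors is $O_\alpha(n\log n)$. That event therefore contributes $o(n)$ to the total, and we assume correct anchors in the upper bounds below.

### A.2 Proof of Theorem 1

**Lower bound.** We may assume $\mathbb E[T]<\infty$. Let $S$ be the set of items that are compared or returned, and let $R$ be the set of free items in $S\setminus U$. Subscripts 1 and 0 denote the experts and non-experts in a set. All these sets have finite expected size.

The probability of a run that never compares $x$ does not depend on $z_x$. So the event $\{x\in S\}$ is independent of $z_x$, and
$$\mathbb E|S_0|=\frac{\mathbb E|S_1|}\nu\ \ge\ \frac{\rho m+\mathbb E|R_1|}\nu.\tag{3}$$

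By Lemma 2(ii), $\mathbb E|R_1|=\nu\,\mathbb E\sum_{x\in R_0}2^{\sigma_x}$. If $x$ has $j$ losses, then $2^{\sigma_x}\ge2^{-j}\ge1-j/2$, because $j$ is a nonnegative integer. Every loss of a free non-expert is decisive. Thus
$$\mathbb E|R_1|/\nu\ \ge\ \mathbb E|R_0|-\tfrac12\mathbb E[X].\tag{4}$$

No item of $S_0\setminus(R_0\cup U_0)$ is free. Lemma 2(i), (3) and (4) give
$$\mathbb E[T-X]\ \ge\ \mathbb E|S_0|-\mathbb E|R_0|-(1-\rho)m\ \ge\ m\Big(\frac\rho\alpha-1\Big)-\frac12\mathbb E[X].$$
That is, $\mathbb E[T]\ge m(\rho/\alpha-1)+\frac12\mathbb E[X]$.

Apply Lemma 1 with $Y_x=\mathbb 1[x\in U]$, and put $\rho_x=\Pr[z_x=1\mid x\in U]$. By convexity,
$$\mathbb E[X]\ \ge\ \sum_x\Pr[x\in U]\,\mathrm{kl}(\rho_x\|\alpha)\ \ge\ m\,\mathrm{kl}(\rho\|\alpha).$$
This proves (2). Letting $\rho\to1$ gives the lower bound on $c_{\rm ext}$.

**Upper bound.** Each item on the stack has beaten the one below it, so labels are nondecreasing from bottom to top. Discarding a stack whose top is a non-expert loses no expert. Therefore $U$ consists exactly of the experts that were ever pushed.

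Condition on $\ell$. Let $m_\ell=\mathbb E[|U|\mid\ell]$, and let $D$ be the number of experts discarded on arrival, so that $\alpha n=m_\ell+\mathbb E[D\mid\ell]$.

An expert is discarded only when the top item is an expert. In that situation, given all earlier labels and answers, the top item wins with probability $1-\alpha/2$. It wins against an arriving expert with probability $\alpha/2$. Each member of $U$ has at most $\ell$ wins outside `Test`. Hence
$$\mathbb E[D\mid\ell]\le\frac{\alpha}{2-\alpha}\,\ell\,m_\ell
\qquad\text{and}\qquad
\mathbb E[D\mid\ell]\le\frac{\alpha n}2 .$$
The first inequality gives $m_\ell\ge\alpha n/(1+\frac{\alpha\ell}{2-\alpha})$, which is convex in $\ell$. Averaging over $\ell$, we obtain
$$\frac nm\le\frac1\alpha+\frac{\mathbb E\ell}{2-\alpha},\qquad\frac{\alpha n}m\le2.\tag{5}$$

A non-expert that loses a tie is discarded or is covered by another non-expert. In neither case does it reach the top afterwards. To collect $\ell$ wins it must therefore win its first $\ell$ ties, which has probability at most $2^{-\ell}$. Step 3 tests at most one further non-expert. By Lemma 3,
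$$\mathbb E[T]\le n+3m+4n\,\mathbb E[2^{-\ell}]+o(n).\tag{6}$$

We have $\Pr[G=j]=(j-1)\alpha^2(1-\alpha)^{j-2}$ for $j\ge2$. So $\mathbb EG=2/\alpha$ and $\mathbb E[1/G]\le\mathbb E[1/(G-1)]=\alpha$. It follows that
$$\mathbb E\ell\le\log\tfrac1\alpha+4,\qquad4\,\mathbb E[2^{-\ell}]\le\alpha.$$
Since $\frac1{2-\alpha}\le\frac{1+\alpha}2$ and $\alpha(\log\frac1\alpha+4)\le4$, we get $\frac{\mathbb E\ell}{2-\alpha}\le\frac12\log\frac1\alpha+4$. Combining (5) and (6),
$$\frac{\mathbb E[T]}m\le\frac1\alpha+\frac12\log\frac1\alpha+4+3+2+o(1).$$
Incorrect anchors add at most one non-expert to $U$ in expectation, so the purity tends to 1. ∎

### A.3 Proof of Theorem 2

**Lower bound.** Let $\epsilon$ be the expected fraction of errors. Lemma 1, Fano's inequality and concavity of $h$ give
$$\mathbb E[X]\ge n\big(h(\alpha)-h(\epsilon)\big).$$

Fix $t\ge1$ and put $\bar\alpha=\min\{\alpha,1-\alpha\}$. If $x$ is free and $|\sigma_x|\le t$, then by Lemma 2(ii) both values of $z_x$ have conditional probability at least $\bar\alpha2^{-t}$. The guess for $x$ is then wrong with at least this probability. Also, at most $2T/t$ items have $|\sigma_x|>t$.

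The expected number of free items among the first $n$ is therefore at most $n\epsilon2^t/\bar\alpha+2\mathbb E[T]/t$. Adding ties and decisive comparisons, and using Lemma 2(i),
$$\Big(1+\frac2t\Big)\frac{\mathbb E[T]}n\ \ge\ 1-\frac{\epsilon2^t}{\bar\alpha}+h(\alpha)-h(\epsilon).$$
Let $\epsilon\to0$ and then $t\to\infty$.

**Upper bound.** The deductions in Steps 4 and 5 are valid because a non-expert never beats an expert. It remains to count comparisons.

*One split.* Suppose that a list has i.i.d. $\mathrm{Ber}(p)$ labels. The labels of a (winner, loser) pair are $(1,1)$, $(1,0)$ and $(0,0)$ with probabilities $p^2$, $2p(1-p)$ and $(1-p)^2$. The winners are thus i.i.d. with parameter $p_+=2p-p^2$.

In Step 4, the call on the winners never compares a loser. Given that call and the winners' labels, the losers of expert winners are i.i.d. with parameter $p'=p/(2-p)$. Per paired item, the two calls receive $1/2$ and $p_+/2$ items in expectation.

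Computing the entropy of the pair in two ways gives
$$h(p_+)+p_+h(p')=2h(p)-2p(1-p).$$
For $w(p)=p(1-p)$, substitution gives
$$\tfrac12w(p_+)+\tfrac{p_+}2w(p')=w(p)-\frac{p^2(1-p)^2(4-p)}{2(2-p)}.$$
Hence $u=1+h+\frac{12}7w$ satisfies
$$\tfrac12+\tfrac12u(p_+)+\tfrac{p_+}2u(p')=u(p)+\Delta(p),\qquad
\Delta(p)=\frac{p^2}2\Big[1-\frac{12}7\cdot\frac{(1-p)^2(4-p)}{2-p}\Big].\tag{7}$$

The fraction $(1-p)^2(4-p)/(2-p)$ decreases on $[0,1]$ and equals $7/12$ at $p=1/2$. As $\Delta$ is smooth on $[0,1]$, we have $\Delta(p)\le C(p-\frac12)_+$ for an absolute constant $C$. The expected fraction of paired items passed to the two calls is $(1+p_+)/2\le\frac78+\frac12(p-\frac12)_+$.

Exchanging the two labels and reversing all answers turns Step 4 into Step 5. Since $u(p)=u(1-p)$, the same bounds hold for Step 5 with $(\frac12-p)_+$.

*Choice of step.* By Hoeffding's inequality, the algorithm takes Step 4 when $p>\frac12$, or Step 5 when $p<\frac12$, with probability at most $e^{-2s(p-1/2)^2}$. The choice is independent of the paired items. Averaged over it, the excess over $u(p)$ in (7) is at most $C/\sqrt s$. For $s\ge400$, the expected fraction passed on is at most $0.9$.

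*Induction.* We claim that, for every $p$, a call of depth $d$ on $N$ i.i.d. $\mathrm{Ber}(p)$ items has expected cost at most
$$N\Big[u(p)+\frac{Cd}{\sqrt s}+4(0.9)^d\Big]+4(s+1)(2^d-1).\tag{8}$$
If Step 1 applies, the cost is at most $4N$ and (8) holds. Otherwise Step 2 costs at most $4(s+1)$, and Step 3 costs $1/2$ per paired item. Apply (8) at depth $d-1$ to the two calls. It is affine in $N$, so it can be averaged over their sizes. Then (7) and the two averaged bounds give (8) at depth $d$.

For $N=n$, $s=\lceil\sqrt n\rceil$ and $d=\lfloor\frac14\log n\rfloor$, the bound (8) is $nu(\alpha)+o(n)$. ∎

### A.4 Proof of Theorem 3

Put $\lambda=2^L\alpha$ and $\kappa=\alpha\min\{1,\lambda\}$. In this proof, information is measured in nats.

**Upper bound.** We have $g\ge2$ and $\frac12\min\{1,\lambda\}\le g\alpha\le1$. KIRE respects both limits on comparisons. If $T<g$, then $T\kappa<1$ and the bound is trivial. Otherwise $r\ge T/(2g)$.

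A champion is a non-expert exactly when all $g$ entrants are. With $M=\alpha P_{\mathsf E}+(1-\alpha)P_{\mathsf{NE}}$, its trajectory therefore has law $\theta P_{\mathsf E}+(1-\theta)M$. So $\widehat P$ is unbiased for $P_{\mathsf E}$. Moreover, $\theta\ge1-e^{-(g-1)\alpha}\ge g\alpha/4$.

The class $\mathcal Y$ has at most $4^k$ members, and one of them attains $\mathrm{TV}(P_{\hat\pi},P_{\mathsf E})$. The choice of $\hat\pi$ and Hoeffding's maximal inequality give
$$\mathbb E\,\mathrm{TV}(P_{\hat\pi},P_{\mathsf E})
\le2\,\mathbb E\max_{A\in\mathcal Y}|\widehat P(A)-P_{\mathsf E}(A)|
\lesssim\frac1\theta\sqrt{\frac kr}
\lesssim\sqrt{\frac k{Tg\alpha^2}}
\lesssim\sqrt{\frac k{T\kappa}} .$$

**Lower bound.**

*Step 1: the instances.* Take one state, horizon one, and actions $(i,b)\in[k]\times\{\pm1\}$. Set $\epsilon=\min\{1,\frac1{64}\sqrt{k/(T\kappa)}\}$. For $v\in\{\pm1\}^k$, define
$$P^v_{\mathsf E}(i,b)=\frac{1+\epsilon bv_i}{2k},\qquad
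P^v_{\mathsf{NE}}(i,b)=\frac{1-\nu\epsilon bv_i}{2k}.$$
These are distributions because $\nu\le1$. Let $\Pi$ consist of the $2^k$ experts, and draw $v$ uniformly.

The pool's trajectories are uniform for every $v$, so they are independent of $v$. Given them and $v$, the labels are independent, with parameters $\eta_x\in\{\alpha(1-\epsilon),\alpha(1+\epsilon)\}$. We will show that the learner's complete observation $O$ satisfies
$$I(v;O)\le512\,T\kappa\epsilon^2\le k/8.\tag{9}$$

This suffices. Let $\hat v_i$ be a value of $b$ maximizing $P_{\hat\pi}(i,b)$. Each $i$ with $\hat v_i\ne v_i$ contributes at least $\epsilon/(2k)$ to the total variation. Since $(1-h(1/4))\ln2>1/8$, Fano's inequality applied to each coordinate shows that at least $k/4$ coordinates are wrong in expectation. The risk is then at least $\epsilon/8$.

To prove (9), we give the learner richer answers, from which it can simulate the original ones with its seed. Fix the trajectories and the seed. Let $\mathbb P_v$ be the law of the richer answers, and let $\mathbb Q$ be their law when every $\eta_x$ is replaced by $\alpha$. As $\mathbb Q$ does not depend on $v$, it is enough to show that $\mathrm{KL}(\mathbb P_v\|\mathbb Q)\le512\,T\kappa\epsilon^2$ for all $v$, trajectories and seeds. We use the chain rule and bound each conditional divergence by $\chi^2$.

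*Step 2: the case $\lambda>1/4$.* Reveal the label of every compared item. There are at most $2T$ such labels, and each contributes at most $\alpha\epsilon^2/(1-\alpha)\le2\alpha\epsilon^2$. The total is at most $4T\alpha\epsilon^2\le16\,T\kappa\epsilon^2$. This argument also gives the lower bound for explicit labels in the table of Section 1.

From now on assume $\lambda\le1/4$.

*Step 3: keeping the labels independent.* Let the annotator announce "both experts" whenever that is true, and otherwise name the winner. The unannounced answer "$x$ beats $y$" has likelihood $\mathbb 1[z_y=0]\,2^{z_x-1}$. The announcement has likelihood $z_xz_y$. Both factorize, so the labels remain independent under the posterior.

Each item is a known expert, a known non-expert, or *at level $j$*, meaning that it has had exactly $j$ comparisons and won them all without an announcement. An item that can still be compared has $j\le L-1$.

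Put $a_j=2^j\alpha\le\lambda/2$. Under $\mathbb P_v$, an item at level $j$ is an expert with posterior probability $p=\phi_j(\eta_x)$, where
$$\phi_j(\eta)=\frac{2^j\eta}{1-\eta+2^j\eta}.$$
Under $\mathbb Q$ this probability is $\bar p=\phi_j(\alpha)$. The function $\phi_j$ is increasing and concave, and $\phi_j(0)=0$. Hence
$$\bar p\le a_j,\qquad|p-\bar p|\le\epsilon\bar p,\qquad p\le2a_j.\tag{10}$$

*Step 4: one comparison.* For posterior probabilities $p$ and $q$, the three answers have probabilities
$$\tfrac12(1+p)(1-q),\qquad\tfrac12(1-p)(1+q),\qquad pq.\tag{11}$$

Suppose first that neither item is a known expert, with $p=\bar p=0$ for a known non-expert. Under $\mathbb Q$, the first two probabilities are at least $3/8$. By (10), each changes by at most $\epsilon(\bar p+\bar q)$ under $\mathbb P_v$, and the third changes by at most $3\epsilon\bar p\bar q$. So
$$\chi^2\le\tfrac{16}3\epsilon^2(\bar p+\bar q)^2+9\epsilon^2\bar p\bar q\le16\epsilon^2(\bar p^2+\bar q^2).$$

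If a known expert meets an item at some level, then $\chi^2\le\epsilon^2\bar p/(1-\bar p)\le\epsilon^2$. If both labels are known, then $\chi^2=0$.

Under $\mathbb P_v$, let $n_j$ be the expected number of items compared while at level $j$. Let $K\le T$ be the expected number of comparisons involving an already known expert. We have shown that
$$\mathrm{KL}(\mathbb P_v\|\mathbb Q)\le\epsilon^2\Big(16\sum_{j<L}n_ja_j^2+K\Big).\tag{12}$$

*Step 5: few items reach high levels.* Clearly $n_0\le2T$. By (10) and (11), an item compared at level $j$ advances with probability at most $(1+2a_j)/2$. For $j<L$, this gives
$$n_j\le2T\,2^{-j}\prod_{i<j}(1+2a_i)\le2T\,2^{-j}e^{\lambda}\le4T\,2^{-j}.$$
Put $b_j=(L-j)a_j$, so that $a_j\le b_j\le\lambda/2$. Since $\sum_{i\ge1}i^22^{-i}=6$,
$$B:=\sum_{j<L}n_jb_j^2\le4T\alpha^2\sum_{j<L}2^j(L-j)^2\le24\,T\alpha\lambda.\tag{13}$$

*Step 6: known experts cannot sustain themselves.* When an item at level $j$ becomes a known expert, give it $L-j$ tokens. It has fewer than $L-j$ comparisons left, so $K$ is at most the expected number of tokens issued. Tokens are issued in two ways.

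- An item at level $j$ meets a known expert. By (10), the expected number issued is at most $2a_j(L-j)=2b_j\le\lambda$.
- Items at levels $j$ and $j'$ meet. The expected number issued is at most $4a_ja_{j'}[(L-j)+(L-j')]\le8b_jb_{j'}\le4(b_j^2+b_{j'}^2)$.

Summing over comparisons gives $K\le\lambda K+4B$, so $K\le\frac{16}3B$. By (12) and (13),
$$\mathrm{KL}(\mathbb P_v\|\mathbb Q)\le\tfrac{64}3B\epsilon^2\le512\,T\alpha\lambda\epsilon^2=512\,T\kappa\epsilon^2 .$$
This proves (9) and the theorem. ∎
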